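\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Not}{\mathit{not}\;}
\newcommand{\V}{\mathbf{V}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\lit}[2]{(#1\mathbin{::}#2)}
\newcommand{\valve}{\mathit{valve}}
\newcommand{\storm}{\mathit{storm}}
\newcommand{\flood}{\mathit{flood}}
\newcommand{\liable}{\mathit{liable}}

\title{Deriving Conservativity and Splitting\\ for Causal Programs From Least Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fandinno (2016) gave a stable model semantics to logic programs whose rules may ask
non-monotonic questions about the causes of an atom. His main results are that this semantics
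extends the standard one conservatively and that programs can be split along sequences of any
ordinal length. We give short, self-contained proofs of both. They rest on one device: rounding
values up to the top element produces a model, and the least model lies below it. Splitting then
takes a single induction with no successor or limit case, and conservativity takes two
inequalities. No consequence operator is used. The proofs cover infinite programs, nested bodies
and constraints. They apply to the original definitions as printed when the label set is finite
or the terms in the program are finite. For arbitrary terms they apply when monotonic literals
are evaluated over all causes. The original paper treats this reading as equivalent, and without
it both theorems fail. We also correct the strictness hypothesis in a supplementary clause of the
splitting sequence theorem.
\end{abstract}

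\section{Introduction}

Two things are usually asked of an extension of the stable model
semantics~\citep{GL88}. It should keep the meaning of ordinary programs, and it should allow a
program to be solved one layer at a time. Neither is obvious once an interpretation records
\emph{why} each atom is true and rules may inspect that record. Take, for instance, the labelled
program $\Pi$
\begin{align}
\valve &: \ \valve \leftarrow & r_1 &: \ \flood \leftarrow \valve \label{ex:0}\\
\storm &: \ \storm \leftarrow & r_2 &: \ \flood \leftarrow \storm \label{ex:1}\\
&& r_3 &: \ \liable \leftarrow \valve \ \textbf{necessary for} \ \flood \label{ex:2}
\end{align}
Lines \eqref{ex:0} and \eqref{ex:2} make the owner of an open valve liable for a flood. Adding
line \eqref{ex:1} leaves $\flood$ true but gives it a second cause, and $\liable$ is withdrawn.

\citet{CFF14} introduced the algebra in which such causes are expressed, and \citet{F15b} added
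literals that put monotonic queries to them. \citet{F16} extended the semantics to non-monotonic
queries like the one in \eqref{ex:2}. His main theorems are conservativity and a causal version
of the splitting sequence theorem of \citet{LT94}. The first is obtained there by translating
programs into the earlier language and invoking the corresponding theorem for it. The second
needs a lemma for two layers, then an induction on the length of the sequence with zero,
successor and limit cases, and a further argument about restrictions at limits.

In this paper we prove both theorems directly from the definitions. The observation behind the
proofs is that a rule whose head has the top value $1$ is satisfied whatever its body says. To
see that later layers leave an atom alone, we round all their heads up to $1$. This satisfies
all those layers at once, so it bounds everything that they derive. To see that labels do not
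affect truth, we round every non-zero value up to $1$.

Section~\ref{sec:programs} recalls the language, and Section~\ref{sec:positive} gives the least
model of a positive monotonic program. Section~\ref{sec:negation} states conservativity,
Section~\ref{sec:properties} states the splitting theorems, and Section~\ref{sec:conclusions}
discusses earlier work. Appendix~\ref{app:constraints} adds constraints.
Appendix~\ref{app:comparative} shows that our valuation of literals gives the same stable models
as the printed one when the label set or the program's terms are finite, and that the printed one
must be adjusted otherwise. The proofs are in Appendix~\ref{app:proofs}; the two main ones are
\ref{proof:cons} and~\ref{proof:split}.

\section{Causal Programs}\label{sec:programs}

The definitions in this section come from \citet{CFF14} and \citet{F16}. We allow nested bodies
from the start.

\begin{definition}[Term and value]
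\emph{Terms} over a set $Lb$ of labels are given by
$t ::= l \mid \prod S \mid \sum S \mid t_1\cdot t_2$, where $l\in Lb$ and $S$ is any set of
terms. We write $*$ and $+$ for binary products and sums, $1$ for $\prod\emptyset$ and $0$ for
$\sum\emptyset$. The set $\V$ of \emph{values} consists of the terms modulo the axioms of a
completely distributive lattice, with meet $*$, join $+$ and order $\le$, and the following
axioms. Application `$\cdot$' is associative, has identity $1$ and annihilator $0$, and
distributes on both sides over arbitrary sums. Moreover $u\cdot t\cdot w\le t$, and $l\cdot l=l$
for labels $l$. On terms without sums, application distributes on both sides over products, and
$c\cdot d\cdot e=(c\cdot d)*(d\cdot e)$ if $d\neq1$.
\end{definition}

A \emph{cause} is a value represented by a term without sums. We write $\C$ for the set of
causes and $\max t$ for the set of maximal causes below $t$. By distributivity, application is
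monotone in both arguments and every value is a sum of causes.

\begin{definition}[Causal query]
A \emph{query} is a function $\psi:\C\times\V\to\{0,1\}$ that is anti-monotone in its second
argument. It is \emph{monotonic} if $G\le G'$ implies $\psi(G,u)\le\psi(G',w)$ for all values
$u,w$.
\end{definition}

A monotonic query thus ignores its second argument. The query in \eqref{ex:2} is not monotonic:
it has $\psi(G,t)=1$ iff $t\le\valve$.

\paragraph{Syntax.}
A \emph{causal literal} is an expression $\lit{\psi}{A}$, where $\psi$ is a query and $A$ is an
atom. If $\psi$ is constantly $1$, the literal is \emph{regular} and is written $A$.

\begin{definition}[Causal program]
A \emph{program} is a possibly infinite set of rules $(r: A\leftarrow F)$. Here $r$ is a label
or $1$, the \emph{head} $A$ is an atom, and the \emph{body} $F$ is a formula of the grammar
\[
F \ ::= \ t \ \mid\ \lit{\psi}{B} \ \mid\ F,F \ \mid\ F;F \ \mid\ \Not F .
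\]
An empty body stands for $1$. A formula or program is \emph{positive} if it has no negation,
\emph{monotonic} if all its queries are monotonic, and \emph{regular} if all its causal literals
are regular.
\end{definition}

\paragraph{Semantics.}
An \emph{interpretation} maps atoms to values. Order, sums and products of interpretations are
taken pointwise.

\begin{definition}[Valuation]\label{def:val}
An interpretation $I$ evaluates causal literals by
\begin{align}
I\lit{\psi}{A}&=\sum\{\,G\in\max I(A)\mid \psi(G,I(A))=1\,\}
   &&\text{if $\psi$ is not monotonic,}\label{eq:max}\\
I\lit{\psi}{A}&=\sum\{\,G\in\C\mid G\le I(A),\ \psi(G,1)=1\,\}
   &&\text{if $\psi$ is monotonic.}\label{eq:all}
\end{align}
Further, $I(t)=t$, \ $I(E,F)=I(E)*I(F)$ and $I(E;F)=I(E)+I(F)$. Finally, $I(\Not F)$ is $1$ if
$I(F)=0$ and is $0$ otherwise.
\end{definition}

A regular literal $A$ evaluates to $I(A)$, as the notation suggests. \citet{F16} uses
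\eqref{eq:max} for all queries and derives \eqref{eq:all}, the valuation of \citet{F15b}, for the
monotonic ones. Appendix~\ref{app:comparative} examines this step.

\begin{definition}[Causal model]
An interpretation $I$ \emph{satisfies} $(r:A\leftarrow F)$ if $I(F)\cdot r\le I(A)$. It is a
\emph{model} of $P$, written $I\models P$, if it satisfies every rule of $P$.
\end{definition}

\section{Positive monotonic programs}\label{sec:positive}

We need only the existence of least models, and no procedure for computing them. Call an
interpretation \emph{two-valued} if its values lie in $\{0,1\}$.

\begin{proposition}\label{prop:least}
Under Definition~\ref{def:val}, $X\le Y$ implies $X(F)\le Y(F)$ for every positive monotonic
formula $F$. Every positive monotonic program has a least model, and also a least two-valued
model.
\end{proposition}

\section{Non-monotonic causal queries and negation}\label{sec:negation}

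\begin{definition}[Reduct and causal stable model]\label{def:reduct}
For a query $\psi$ and a value $t$, let $\psi^t(G,u)=1$ iff some $G'\in\max t$ has $G'\le G$ and
$\psi(G',t)=1$. The \emph{reduct} $F^I$ is obtained from $F$ by replacing each outermost
subformula $\Not E$ by its value $I(\Not E)$, and each remaining literal $\lit{\psi}{A}$ with
$\psi$ not monotonic by $\lit{\psi^{I(A)}}{A}$. The reduct $P^I$ does this in every body of $P$.
An interpretation $I$ is a \emph{causal stable model} of $P$ if it is the least model of $P^I$.
\end{definition}

The query $\psi^t$ is monotonic by its form, so $P^I$ is a positive monotonic program. Note that
\begin{equation}\label{eq:same}
I(F^I)=I(F).
\end{equation}
Indeed, $G'\le G\le t$ and $G'\in\max t$ force $G'=G$, so $I$ gives a literal and its reduct the
same summands. By \eqref{eq:same}, it does not matter whether negation is tested on $E$ or on
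$E^I$. Nor does it matter whether a rule with a false conjunct is deleted or kept. Hence
Definition~\ref{def:reduct} covers both the plain and the nested reduct of \citet{F16}.

Let $t^{\cl}$ be $0$ if $t=0$ and $1$ otherwise, and let $I^{\cl}(A)=I(A)^{\cl}$. The
\emph{unlabelled version} $\overline P$ of a regular program $P$ replaces every label by $1$,
including the labels inside body terms. A \emph{standard stable model} of $\overline P$ is a
two-valued $Y$ that is the least two-valued model of $\overline P^{\,Y}$. This is the usual
notion~\citep{GL88,LTT99}. Two programs are \emph{two-valued equivalent} if, for each causal
stable model $I$ of either one, the other has exactly one causal stable model $J$ with
$J^{\cl}=I^{\cl}$.

\begin{theorem}[Conservativity]\label{thm:cons}
Let $P$ be a regular program, evaluated as in Definition~\ref{def:val}. Then $I\mapsto I^{\cl}$
is a bijection from the causal stable models of $P$ onto the standard stable models of
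$\overline P$. The latter are also the causal stable models of $\overline P$. In particular, $P$
and $\overline P$ are two-valued equivalent.
\end{theorem}

\section{Properties of causal logic programs}\label{sec:properties}

We return to programs with arbitrary queries.

\paragraph{Splitting programs.}
We identify an interpretation $J$ with the program that has one rule $(1:A\leftarrow J(A))$ for
each atom $A$. This program is its own reduct, and its models are the interpretations $X\ge J$.
For a set $S$ of atoms, $I|_S$ agrees with $I$ on $S$ and is $0$ elsewhere.

\begin{theorem}[Splitting]\label{thm:two}
Let $P$ be the disjoint union of $P_b$ and $P_t$, where no head of $P_t$ occurs in a body of
$P_b$. Under Definition~\ref{def:val}, $I$ is a causal stable model of $P$ iff it is a causal
stable model of $J\cup P_t$ for some causal stable model $J$ of $P_b$. If no head of $P_t$
occurs in $P_b$ at all, then $J=I|_S$, where $S$ is the set of atoms that are not heads of $P_t$.
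\end{theorem}

We obtain this as a special case of the theorem for sequences, whose proof does not use it.

\begin{definition}[Splitting sequence]
A \emph{splitting sequence} of $P$ is a family $(P_\alpha)_{\alpha<\mu}$ of pairwise disjoint
programs with union $P$ such that, whenever $\alpha<\beta$, no head of $P_\beta$ occurs in a body
of $P_\alpha$. It is \emph{strict in $\beta$} if no head of $P_\beta$ is a head of an earlier
layer. We write $S_\alpha$ for the set of atoms that are not heads of any $P_\beta$ with
$\beta>\alpha$. A \emph{solution} is a family $(I_\alpha)_{\alpha<\mu}$ in which each $I_\alpha$
is a causal stable model of $J_\alpha\cup P_\alpha$, where $J_\alpha=\sum_{\beta<\alpha}I_\beta$.
\end{definition}

Since $J_0$ is the bottom interpretation, the first condition on a solution is just that $I_0$
be a causal stable model of $P_0$.

\begin{theorem}[Splitting sequences]\label{thm:split}
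Let $(P_\alpha)_{\alpha<\mu}$ be a splitting sequence of $P$. Under Definition~\ref{def:val},
$I$ is a causal stable model of $P$ iff $I=\sum_{\alpha<\mu}I_\alpha$ for some solution
$(I_\alpha)_{\alpha<\mu}$. That solution is then unique, and each $I_\alpha$ agrees with $I$ on
$S_\alpha$. If the sequence is strict in every $\beta>\alpha$, then $I_\alpha=I|_{S_\alpha}$.
\end{theorem}

In our running example, lines \eqref{ex:0}, \eqref{ex:1} and \eqref{ex:2} form a splitting
sequence of $\Pi$. Its only solution has
\[
I_0(\flood)=\valve\cdot r_1,\qquad
I_1(\flood)=\valve\cdot r_1+\storm\cdot r_2,\qquad I_2=I_1,
\]
so $\liable$ is false in the only causal stable model $I=I_2$.

The last clause of Theorem~\ref{thm:split} differs from the one printed by \citet{F16}, which
assumes strictness in $\alpha$ itself. Our example shows that this is not enough. Every sequence
is strict in $0$, yet $I_0(\flood)\neq0$ and $\flood\notin S_0$, so $I_0\neq I|_{S_0}$. What the
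original proof uses is strictness above $\alpha$. If the clause is read as asserting only
agreement on $S_\alpha$, then it holds with no strictness at all.

A program is \emph{stratified} if its atoms can be given ordinal levels so that no body atom has
a higher level than its head, and body atoms under negation or in non-monotonic literals have a
strictly lower one. The following result of \citet{F16} is a quick consequence.

\begin{proposition}\label{prop:strat}
Under Definition~\ref{def:val}, a stratified program (without constraints) has exactly one causal
stable model.
\end{proposition}

\section{Conclusions, related work and open issues}\label{sec:conclusions}

Conservativity and splitting for causal programs follow from comparing least models with
interpretations that have been rounded up to $1$. The theorems are due to \citet{F16}; our
contribution is the proofs and the two corrections. We keep his plan for splitting, which is to
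fix the reducts, split the resulting monotonic program and then compare reducts. The saving is in
the middle step, where the two-layer lemma and the induction on the length of the sequence are
replaced by Lemma~\ref{lem:layers}.

Splitting sequences go back to \citet{LT94}, and the construction of a model as a tower of least
models to \citet{ABW88}. The closest abstract treatment is that of \citet{VGD06}, who split
operators on product lattices into components and lift the result to stable fixpoints of
approximating operators. Their levels partition the atoms. Here the layers partition the rules,
and an atom such as $\flood$ may collect causes in several layers. Our argument needs neither
components nor approximations.

For programs without causal literals, Theorem~\ref{thm:cons} is essentially Theorem~6 of
\citet{CFF14}. That paper gets least models from an encoding into annotated logic programs, and
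gets the correspondence from a theorem on substituting labels. The idea of sending labels to $1$
is theirs, and mapping annotations homomorphically to truth values is familiar from provenance
semirings~\citep{GKT07}. We use the map only to pass one model in each direction. The proof of
Proposition~\ref{prop:least} is the model intersection argument of \citet{vEK76}.

We have not revisited the results of \citet{F16} on supported models, minimal models or
complexity. Our method depends on reducts having least models, so it leaves open how to treat
disjunctive heads with the same economy.

\begin{thebibliography}{99}

\bibitem[Apt et~al.(1988)]{ABW88}
K.~R. Apt, H.~A. Blair and A.~Walker. Towards a theory of declarative knowledge. In
\emph{Foundations of Deductive Databases and Logic Programming}. Morgan Kaufmann, 1988.

\bibitem[Cabalar and Fandinno(2017)]{CF17}
P.~Cabalar and J.~Fandinno. Enablers and inhibitors in causal justifications of logic programs.
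\emph{Theory and Practice of Logic Programming} 17, 2017. arXiv:1602.06897.

\bibitem[Cabalar et~al.(2014)]{CFF14}
P.~Cabalar, J.~Fandinno and M.~Fink. Causal graph justifications of logic programs.
\emph{Theory and Practice of Logic Programming} 14, 2014. arXiv:1409.7281.

\bibitem[Fandinno(2015a)]{F15a}
J.~Fandinno. \emph{A Causal Semantics for Logic Programming}. PhD thesis, University of Corunna,
2015.

\bibitem[Fandinno(2015b)]{F15b}
J.~Fandinno. Towards deriving conclusions from cause-effect relations. In \emph{ASPOCP}, 2015.
Journal version in \emph{Fundamenta Informaticae}, 2016, doi:10.3233/FI-2016-1399.

\bibitem[Fandinno(2016)]{F16}
J.~Fandinno. Deriving conclusions from non-monotonic cause-effect relations.
\emph{Theory and Practice of Logic Programming} 16, 2016. arXiv:1608.00867.

\bibitem[Gelfond and Lifschitz(1988)]{GL88}
M.~Gelfond and V.~Lifschitz. The stable model semantics for logic programming. In
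\emph{ICLP/SLP}, 1988.

\bibitem[Green et~al.(2007)]{GKT07}
T.~J. Green, G.~Karvounarakis and V.~Tannen. Provenance semirings. In \emph{PODS}, 2007.

\bibitem[Lifschitz et~al.(1999)]{LTT99}
V.~Lifschitz, L.~R. Tang and H.~Turner. Nested expressions in logic programs.
\emph{Annals of Mathematics and Artificial Intelligence} 25, 1999.

\bibitem[Lifschitz and Turner(1994)]{LT94}
V.~Lifschitz and H.~Turner. Splitting a logic program. In \emph{ICLP}, 1994.

\bibitem[van Emden and Kowalski(1976)]{vEK76}
M.~H. van Emden and R.~A. Kowalski. The semantics of predicate logic as a programming language.
\emph{Journal of the ACM} 23, 1976.

\bibitem[Vennekens et~al.(2006)]{VGD06}
J.~Vennekens, D.~Gilis and M.~Denecker. Splitting an operator: Algebraic modularity results for
logics with fixpoint semantics. \emph{ACM Transactions on Computational Logic} 7, 2006.
arXiv:cs/0405002.

\end{thebibliography}

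\appendix

\section{Constraints}\label{app:constraints}

The appendix of \citet{F16} also admits \emph{constraints}. These are rules with head $\bot$,
which is not an atom and has the value $0$ in every interpretation.

\begin{proposition}\label{prop:constraints}
Under Definition~\ref{def:val}, Theorems~\ref{thm:cons}, \ref{thm:two} and~\ref{thm:split} also
hold for programs with constraints.
\end{proposition}

\section{Comparative with Fandinno (2016)}\label{app:comparative}

By the \emph{printed valuation} we mean the one that uses \eqref{eq:max} for every query.
Suppose that every cause below $I(A)$ lies below a maximal one, and let $\psi$ be monotonic. Each
summand of \eqref{eq:max} is then a summand of \eqref{eq:all}, and each summand of \eqref{eq:all}
lies below a summand of \eqref{eq:max}. So the two sums are equal. This is the content of the
first theorem of \citet{F16}, who assumes throughout that values have a minimal disjunctive
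normal form. Under that assumption, Definition~\ref{def:val} is the printed valuation.

With infinitely many labels, however, maximal causes need not exist. To discuss this we use the
following representation, which plays no part in the proofs of
Theorems~\ref{thm:cons}--\ref{thm:split}. Order the reflexively and transitively closed graphs on
subsets of $Lb$ by reverse inclusion. Then $\V$ is isomorphic to the algebra of down-sets of such
graphs (\citealp{F15a}; stated as Theorem~4 in \citealp{CF17}). Sums are unions, and causes are
principal down-sets, which we identify with their graphs. The product of two causes is the
closure of their union, and application also adds all edges from the first graph to the second.
In particular, a cause below a sum lies below one of its summands.

Take distinct labels $l_0,l_1,\dots$, and put $G_n=\prod_{i\ge n}l_i$ and $t=\sum_nG_n$. Since
$G_0<G_1<\cdots$, we have $\max t=\emptyset$. Under the printed valuation, the program
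\[
P_0=\{\,1:p\leftarrow G_0,\quad 1:q\leftarrow p\,\}
\]
has the models $(p,q)=(G_0,G_0)$ and $(p,q)=(t,0)$. A least model would have to be $(G_0,0)$,
which is not a model. So $P_0$ has no causal stable model, although its unlabelled version has
one, and conservativity fails. Splitting fails too, since adding a second layer
$\{1:q\leftarrow\}$ gives a program with the causal stable model $(G_0,1)$.

The problem comes only from infinite terms. Call a value \emph{finitary} if it is a sum of causes
whose graphs are finite. Call a program or interpretation finitary if all its terms or values
are. Every program is finitary if $Lb$ is finite. For any $Lb$, so is every program, finite or
not, whose terms are finite expressions.

\begin{proposition}\label{prop:finitary}
For finitary programs, the printed valuation and Definition~\ref{def:val} give the same causal
stable models and the same solutions. Hence Theorems~\ref{thm:cons}--\ref{thm:split} hold for
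these programs under the printed valuation as well.
\end{proposition}

\section{Proof of Results}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:least}}

The set of summands in \eqref{eq:all} grows with $I(A)$, and $*$ and $+$ are monotone. This gives
the first claim. Let $M$ be the product of all models of a positive monotonic program. For each
rule $(r:A\leftarrow F)$ and each model $X$,
\[
M(F)\cdot r\ \le\ X(F)\cdot r\ \le\ X(A).
\]
Taking the product over $X$ gives $M(F)\cdot r\le M(A)$, so $M$ is the least model. The same
argument applies to the product of all two-valued models, which is two-valued. \qed

\subsection{Proof of Theorem~\ref{thm:cons}}\label{proof:cons}

Write $\overline F$ for the result of replacing every label in $F$ by $1$.

\begin{lemma}\label{lem:cl}
For every regular formula $F$, interpretation $X$ and $r\in Lb\cup\{1\}$,
\[
(X(F)\cdot r)^{\cl}\ =\ X(F)^{\cl}\ =\ X^{\cl}(\overline F).
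\]
\end{lemma}

\begin{proof}
Evaluate terms in the lattice $\{0,1\}$, reading labels as $1$ and application as meet. All the
axioms hold under this reading, so it defines a homomorphism $h:\V\to\{0,1\}$, and $h(t)$ is the
value of $\overline t$. By induction on terms, $h(t)=0$ implies $t=0$: this is vacuous for a
label, a sum of zeros is $0$, and a product or application with a zero factor is $0$. Thus
$h(t)=t^{\cl}$. The first equality follows from $h(r)=1$. The second follows by induction on $F$,
because $h$ preserves $*$ and $+$ and negation only tests whether a value is $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Let $\Gamma(I)$ be the least model of $P^I$. For two-valued $Y$, let $\gamma(Y)$ be the least
two-valued model of $\overline P^{\,Y}$. By Lemma~\ref{lem:cl},
$I(\Not E)=I^{\cl}(\Not\overline E)$. So $R=P^I$ depends only on $I^{\cl}$, and its unlabelled
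version $\overline R$ is the reduct of $\overline P$ with respect to $I^{\cl}$. We claim that
\begin{equation}\label{eq:gamma}
\Gamma(I)=\Gamma(I^{\cl})\qquad\text{and}\qquad\Gamma(I)^{\cl}=\gamma(I^{\cl}).
\end{equation}
The first equation has just been shown. For the second, put $M=\Gamma(I)$ and
$N=\gamma(I^{\cl})$. For every rule $(r:A\leftarrow F)$ of $R$, Lemma~\ref{lem:cl} gives
\[
M^{\cl}(\overline F)=(M(F)\cdot r)^{\cl}\le M^{\cl}(A)
\qquad\text{and}\qquad
N(F)\cdot r\le(N(F)\cdot r)^{\cl}=N(\overline F)\le N(A).
\]
Thus $M^{\cl}\models\overline R$ and $N\models R$. By leastness, $N\le M^{\cl}$ and $M\le N$.
Rounding up the second inequality gives $M^{\cl}\le N$, which proves \eqref{eq:gamma}.

If $I=\Gamma(I)$, then \eqref{eq:gamma} shows that $I^{\cl}=\gamma(I^{\cl})$ and that $I$ is
recovered as $\Gamma(I^{\cl})$. If $Y=\gamma(Y)$, then $I=\Gamma(Y)$ satisfies $I^{\cl}=Y$ and
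$\Gamma(I)=\Gamma(Y)=I$. This is the required bijection.

It remains to see that a causal stable model $I$ of $\overline P$ is two-valued, for then the
bijection for $\overline P$ is the identity. Let $Y(A)$ be $1$ if $I(A)=1$ and $0$ otherwise, so
that $Y\le I$. For a rule $(1:A\leftarrow F)$ of $\overline P^{\,I}$, the value $Y(F)$ is $0$ or
$1$. If it is $1$, then $I(F)=1$, so $I(A)=1$ and $Y(A)=1$. Hence $Y\models\overline P^{\,I}$ and
$I=Y$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:two} and~\ref{thm:split}}\label{proof:split}

By the definition of a splitting sequence, every body atom of $P_\alpha$ lies in $S_\alpha$.
Therefore two interpretations that agree on $S_\alpha$ give $P_\alpha$ the same reduct, and they
give the same values to the bodies of any reduct of $P_\alpha$.

\begin{lemma}\label{lem:layers}
For each $\alpha<\mu$, let $R_\alpha$ be the reduct of $P_\alpha$ with respect to some
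interpretation. Define $I_\alpha$ recursively as the least model of $J_\alpha\cup R_\alpha$,
where $J_\nu=\sum_{\beta<\nu}I_\beta$ for $\nu\le\mu$. Then
\begin{enumerate}
\item[(i)] $J_\nu\le X$ whenever each $\beta<\nu$ satisfies $I_\beta\le X$ or $X\models R_\beta$;
\item[(ii)] $J_\mu$ agrees with $I_\alpha$ on $S_\alpha$;
\item[(iii)] $J_\mu$ is the least model of $\bigcup_{\alpha<\mu}R_\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $I_\alpha$ exist by Proposition~\ref{prop:least}, and they increase with $\alpha$ because
$I_\alpha\ge J_\alpha$.

(i) Suppose that $\beta<\nu$ is the first ordinal with $I_\beta\not\le X$. Then $J_\beta\le X$
and $X\models R_\beta$. So $X$ is a model of $J_\beta\cup R_\beta$, and $I_\beta\le X$ after all.

(ii) Let $X$ agree with $I_\alpha$ on $S_\alpha$ and be $1$ elsewhere. For $\beta\le\alpha$ we
have $I_\beta\le I_\alpha\le X$. For $\beta>\alpha$ we have $X\models R_\beta$, since every head
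of $R_\beta$ has the value $1$. By (i), $I_\alpha\le J_\mu\le X$, and the two ends agree on
$S_\alpha$.

(iii) For a rule $(r:A\leftarrow F)$ of $R_\alpha$, (ii) gives
$J_\mu(F)\cdot r=I_\alpha(F)\cdot r\le I_\alpha(A)\le J_\mu(A)$. So $J_\mu$ is a model of the
union, and by (i) it lies below every other.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Let $(I_\alpha)$ be a solution with sum $I$. It is the family that Lemma~\ref{lem:layers} builds
from $R_\alpha=P_\alpha^{I_\alpha}$. By (ii), $I_\alpha$ agrees with $I$ on $S_\alpha$, so
$R_\alpha=P_\alpha^I$. In particular, $I$ determines the solution. By (iii), $I$ is the least
model of $P^I$.

Conversely, let $I$ be the least model of $P^I$, and build $(I_\alpha)$ from
$R_\alpha=P_\alpha^I$. By (iii), its sum is $I$. By (ii), $R_\alpha=P_\alpha^{I_\alpha}$, so
$(I_\alpha)$ is a solution.

Finally, suppose that the sequence is strict in every $\beta>\alpha$. Then all heads of the
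layers up to and including $\alpha$ lie in $S_\alpha$. The interpretation $X$ that is $1$ on
$S_\alpha$ and $0$ elsewhere therefore satisfies the reducts of those layers. By (i),
$I_\alpha=J_{\alpha+1}\le X$. So $I_\alpha$ is $0$ outside $S_\alpha$, and
$I_\alpha=I|_{S_\alpha}$.
\end{proof}

Theorem~\ref{thm:two} is the case $\mu=2$, in which $I_0=J$ and $I_0+I_1=I_1$.

\subsection{Proof of Proposition~\ref{prop:strat}}

Let $P_\alpha$ consist of the rules whose head has level $\alpha$. These form a splitting
sequence. By Theorem~\ref{thm:split}, it suffices to show that $J\cup P_\alpha$ has exactly one
causal stable model for every $J$. For any $K$, rounding the atoms of level $\alpha$ in $J$ up to
$1$ gives a model of $J\cup P_\alpha^K$. So the least model $M$ of that program agrees with $J$
below level $\alpha$. Reducts of $P_\alpha$ depend only on atoms below level $\alpha$, so
$P_\alpha^M=P_\alpha^J$. Taking $K=J$ shows that the least model of $J\cup P_\alpha^J$ is stable.
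Taking for $K$ any stable model shows that there is no other. \qed

\subsection{Proof of Proposition~\ref{prop:constraints}}

Let $P^-$ be $P$ without its constraints. Then $I$ is a causal stable model of $P$ iff it is one
of $P^-$ and satisfies the constraints of $P$. Indeed, by \eqref{eq:same}, $I$ satisfies a
constraint iff it satisfies its reduct with respect to $I$. In that case every $X\le I$ satisfies
this reduct too, so $P^I$ and $(P^-)^I$ have the same models below $I$. The same argument applies
to standard stable models.

It remains to see that our correspondences preserve satisfaction of constraints. For
Theorem~\ref{thm:cons}, Lemma~\ref{lem:cl} says that $I(F)\cdot r=0$ iff
$I^{\cl}(\overline F)=0$. For Theorem~\ref{thm:split}, and hence Theorem~\ref{thm:two}, take a
solution of $(P_\alpha^-)_{\alpha<\mu}$ with sum $I$. The atoms in the constraints of $P_\alpha$
lie in $S_\alpha$, so $I$ satisfies these constraints iff $I_\alpha$ does. \qed

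\subsection{Proof of Proposition~\ref{prop:finitary}}

A finite graph has finitely many subgraphs. So a finite cause below a value $t$ lies below a
finite member of $\max t$. It follows that every cause below a finitary value lies below a
maximal one, and that these maximal causes are finite. The two valuations therefore agree on
finitary interpretations and give finitary values to their literals. By distributivity, finitary
values are closed under sums, binary products and application.

Let $R$ be a finitary positive monotonic program, and let $X$ be a model of $R$ under either
valuation. Let $X^\circ(A)$ be the sum of the finite causes below $X(A)$. Each member of
$\max X^\circ(A)$ is finite, so it lies below a member of $\max X(A)$. Hence
$X^\circ\lit{\psi}{A}\le X\lit{\psi}{A}$ for monotonic $\psi$, under either valuation. For each
rule $(r:A\leftarrow F)$ of $R$, the value $X^\circ(F)\cdot r$ is thus finitary and below $X(A)$,
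and so it is below $X^\circ(A)$. Therefore $X^\circ\le X$ is a finitary model of $R$, under both
valuations. Consequently, a least model of $R$ under either valuation is finitary and is the
least model under the other.

Reducts of a finitary program are finitary, so its causal stable models under either valuation
are finitary. The two valuations give the same reduct with respect to a finitary interpretation,
so they give the same causal stable models. By induction on $\alpha$, each program
$J_\alpha\cup P_\alpha$ arising in a solution is finitary, and so the solutions also coincide.
\qed

\end{document}
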